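\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sF}{\mathscr{F}}
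\newcommand{\sG}{\mathscr{G}}
\newcommand{\Uz}{\ensuremath{(\mathbf{U}_\zeta)}}

\begin{document}
\allowdisplaybreaks

\title[Uniqueness for filtering equations with L\'evy noises]
{Fokker--Planck Uniqueness Implies Uniqueness for Filtering Equations
with L\'evy Observation Noise: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{{\it AMS Subject Classification (2020):} 60G35, 60G51, 60H15.}
\thanks{{\it Keywords:} Zakai equation, Kushner--Stratonovich equation,
Fokker--Planck equation, pathwise uniqueness, uniqueness in joint law.}

\begin{abstract}
We consider a diffusion signal with Borel coefficients of linear growth,
observed through a bounded drift, independent Brownian noise and jumps whose
intensity satisfies the conditions of Qiao (2018). We give a short proof that,
if the Fokker--Planck equation of the signal has uniqueness, then the Zakai
equation has pathwise uniqueness and both the Zakai and Kushner--Stratonovich
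equations have uniqueness in joint law. Qiao states these conclusions for
continuous coefficients without the Fokker--Planck hypothesis. That statement
is false: under its assumptions, we show that the hypothesis is necessary for
each of the three conclusions.
\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$, and let a signal $X$ be accessible on $[0,T]$ only through an
observation process $Y$. Nonlinear filtering seeks the conditional law of $X_t$
given $\{Y_s,\,s\le t\}$. This law satisfies the Kushner--Stratonovich
equation, and its unnormalized version satisfies the linear Zakai equation.
The equations characterize the filter once they are known to have no other
measure-valued solutions.

Three methods are in common use. The first is the filtered martingale problem
of Kurtz--Ocone \cite{ko}, carried over to jump observations by Ceci--Colaneri
\cite{cc} and Qiao--Duan \cite{qd}. The second rests on uniqueness theorems
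for perturbed evolution equations. Bhatt--Kallianpur--Karandikar \cite{bkk}
used it for Brownian observation noise and a signal given by a well-posed
martingale problem. Lucic--Heunis \cite{lh} applied such a theorem to the
second moments of two solutions, in twice the number of space variables, and
Qiao \cite{q} extended their argument to the model considered here.

The third method tests the Zakai equation against solutions of a backward
equation. The shortest proof we know is of this kind: following Szpirglas
\cite{sz}, one passes to the mild form and applies Gronwall's inequality (see
also \cite[Section 7.5]{cac}). For this, the functions $P_{s,t}F$ produced by
the transition operators of the signal must be admissible test functions.
When the equation is given only on $\cC_c^\infty(\mR^n)\cup\{1\}$ and the
coefficients are not smooth, justifying that step is the main difficulty. The
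duality proofs in \cite{be,cp,xxy}, which cover other models, also ask for
regularity of the coefficients.

Our aim is a simpler proof of the main results of \cite{q}, Theorems 3.4 and
4.3 in the arXiv version. They assert pathwise uniqueness for the Zakai
equation and uniqueness in joint law for both equations. \emph{As stated there,
they are false.} The assumptions allow the signal $\dot x=2|x|^{1/2}$, which
gives a counterexample (Example \ref{peano}). The error is in
\cite[Remark 2.5]{q}, where strict ellipticity is dropped from a theorem of
\cite{lh}. We therefore add one hypothesis, which concerns the signal alone:
its Fokker--Planck equation has at most one probability solution from the mean
initial law. With it we prove all three assertions, for random initial values
and with no continuity or ellipticity of the coefficients. Under the
assumptions of \cite{q}, each assertion conversely implies the hypothesis. So
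the proof covers every case in which the statements of \cite{q} are true.

The proof keeps the iteration of Szpirglas, but it neither solves the backward
equation nor derives a mild form. Bounded \emph{approximate} backward solutions
suffice, and the error only has to be small in $L^1$ of the mean of the Zakai
solution. The Hahn--Banach theorem provides approximate solutions, and
truncating them does not increase the error. We then iterate on the
conditional variance of a solution given its initial value and the noise, and
find that it vanishes. Both kinds of uniqueness follow at once. This dispenses
with the doubling of variables, the uniqueness theorem for perturbed evolution
equations, the bounded pointwise closures, the $L^p$ estimates and the
Yamada--Watanabe construction used in \cite{q}.

Several ingredients are borrowed. Density of the range of $\partial_t+\cL_t$ in
$L^1$ is a known sufficient condition for Fokker--Planck uniqueness
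\cite[Theorem 2.1]{bdr}; we need the converse, and obtain it by the extremality
argument of Douglas \cite{do}. The truncation estimate is a variant of Kato's
inequality \cite{ka}. Mixing two solutions, to deduce uniqueness from the fact
that all solutions are strong, is an argument of Kurtz \cite{ku}. The reduction
of the Kushner--Stratonovich equation to the Zakai equation is the usual change
of measure, as in \cite{lh,q}. Each of these steps is proved below.

Section \ref{pre} describes the model and constructs the test functions.
Sections \ref{seczakai} and \ref{secks} treat the Zakai and
Kushner--Stratonovich equations, and complete the uniqueness proof.
Section \ref{secsharp} shows that the added hypothesis is necessary and lists
standard cases in which it holds.

\section{Preliminary}\label{pre}

\subsection{Notation and terminology}
We write $\cB(\mR^n)$ for the bounded Borel functions, with supremum norm
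$\|\cdot\|$. The spaces $\cM(\mR^n)$ of finite positive measures and
$\cP(\mR^n)$ of probability measures carry the weak topology. We put
$\mu(F)=\int F\,\dif\mu$ and $v_s=v(s,\cdot)$. Filtrations are augmented to
satisfy the usual conditions, and $\cE$ is the stochastic exponential.

If $Z$ is a locally square integrable martingale with $Z_0=1$, then
localization, Gronwall's inequality and Fatou's lemma give
\begin{equation}\label{gron}
\dif\langle Z\rangle_t\le KZ_{t-}^2\,\dif t
\quad\Longrightarrow\quad
Z\text{ is a martingale and }\mE Z_t^2\le e^{Kt}.
\end{equation}

\subsection{A nonlinear filtering problem}
Let $(\mU,\mathscr U,\nu)$ be a $\sigma$-finite measure space, split into
measurable sets $\mU_0$ and $\mU_1$ with $\nu(\mU_1)<\infty$. The system of
\cite{q} on $\mR^n\times\mR^m$ is
\begin{align}
\dif X_t&=b_1(t,X_t)\dif t+\sigma_1(t,X_t)\dif B_t,\label{signal}\\
\dif Y_t&=b_2(t,X_t)\dif t+\sigma_2(t)\dif B'_t
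+\int_{\mU_0}f_2(t,u)\tilde N_\lambda(\dif t,\dif u)
+\int_{\mU_1}g_2(t,u)N_\lambda(\dif t,\dif u).\nonumber
\end{align}
Here $B,B'$ are independent Brownian motions and $\sigma_2(t)$ is invertible.
The point process $N_\lambda$ has compensator
$\lambda(t,X_{t-},u)\dif t\,\nu(\dif u)$, where $\lambda$ is measurable with
values in $(0,1)$, and $\tilde N_\lambda$ is the compensated measure. The
filtering equations, stated in Definitions \ref{defz} and \ref{defks}, depend
on the coefficients only through $\lambda$ and
$$
h:=\sigma_2^{-1}b_2,\qquad
\cL_tF:=b_1(t,\cdot)\cdot\nabla F
+\tfrac12\operatorname{tr}\big(\sigma_1\sigma_1^{\top}(t,\cdot)\nabla^2F\big).
$$

\smallskip
\noindent{\bf Assumption 1.} The maps $b_1,\sigma_1,h$ are Borel, $h$ is
bounded, and $|b_1(t,x)|+|\sigma_1(t,x)|\le C(1+|x|)$ for some constant $C$.

\smallskip
\noindent{\bf Assumption 2.} There are a constant $l>0$ and a measurable
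function $L$ on $\mU_0$ with
$$
l\le L(u)<\lambda(t,x,u)\quad(u\in\mU_0),\qquad
\int_{\mU_0}\frac{(1-L)^2}{L}\,\dif\nu<\infty .
$$

Both follow from the assumptions with the same numbers in \cite{q}, which also
include continuity of $b_1,\sigma_1$ in $x$. From now on
$$
K:=\sum_{i=1}^m\|h^i\|^2+\int_{\mU_0}\frac{(1-L)^2}{L}\,\dif\nu .
$$
Note that $(\lambda-1)^2\le(1-L)^2/L$ on $\mU_0$.

We call $(W,N)$ a \emph{standard noise} for a filtration $\{\sF_t\}$ if $W$ is
an $m$-dimensional $\{\sF_t\}$-Brownian motion and $N$ is an adapted point
process on $\mU$ with compensator $\dif t\,\nu(\dif u)$. Then $N$ is Poisson and
independent of $W$, and the increments of $(W,N)$ after time $a$ are
independent of $\sF_a$ \cite[Section II.6]{iw}. We write
$\tilde N=N-\dif t\,\nu(\dif u)$.

\subsection{An evolution equation for the signal}
A \emph{solution of the Fokker--Planck equation} on $[0,t]$ is a continuous
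curve $(\rho_s)_{s\le t}$ in $\cP(\mR^n)$ such that
\begin{equation}\label{fp}
\rho_s(F)=\rho_0(F)+\int_0^s\rho_r(\cL_rF)\,\dif r,
\qquad s\le t,\quad F\in\cC_c^\infty(\mR^n).
\end{equation}
For a measurable family of probability measures, continuity follows from
\eqref{fp}. The added hypothesis, for a given $\zeta\in\cP(\mR^n)$, is the
following.

\smallskip
\noindent\Uz\quad For each $t\in(0,T]$, at most one solution on $[0,t]$ has
$\rho_0=\zeta$.
\smallskip

Let $\cD_t:=\cC_c^\infty([0,t]\times\mR^n)$, with no vanishing imposed at times
$0$ and $t$, and let $\cA v_s:=\partial_sv_s+\cL_sv_s$. Every solution
satisfies
\begin{equation}\label{fpt}
\rho_t(v_t)=\rho_0(v_0)+\int_0^t\rho_s(\cA v_s)\,\dif s,\qquad v\in\cD_t.
\end{equation}
For $v=\eta(s)F(x)$ this is integration by parts. For general $v$, use its
Bernstein polynomials in $s$. They are sums of such products, are supported in
one compact set, and converge to $v$ uniformly along with the derivatives that
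occur in $\cA$.

The next lemma contains all the analysis we need.

\begin{lemma}\label{test}
Suppose that Assumption 1 and \Uz\ hold, and let $\rho$ be a solution on
$[0,t]$, $0<t\le T$, with $\rho_0=\zeta$. For every $F\in\cC_c^\infty(\mR^n)$
with $\|F\|\le1$, there are $v^k\in\cD_t$ such that
$$
v^k_t=F,\qquad\|v^k\|\le2,\qquad\int_0^t\rho_s(|\cA v^k_s|)\,\dif s\to0.
$$
\end{lemma}

\begin{proof}
Let $\|\cdot\|_1$ be the norm of $L^1:=L^1(\rho_s(\dif x)\dif s)$.

\emph{Step 1: the space $\{\cA w:\ w\in\cD_t,\ w_t=0\}$ is dense in $L^1$.}
By the Hahn--Banach theorem, it suffices to show that a Borel function $g$ with
$|g|\le1$ which annihilates this space is zero almost everywhere. Put
$\rho'_s:=(1+g_s)\rho_s\ge0$. By \eqref{fpt},
$\int_0^t\rho'_s(\cA w_s)\dif s=-\zeta(w_0)$ whenever $w_t=0$. Taking
$w=\eta(s)G(x)$ with $\eta(t)=0$ and $G\in\cC_c^\infty(\mR^n)$, we obtain
\begin{equation}\label{ae}
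\rho'_s(G)=\zeta(G)+\int_0^s\rho'_r(\cL_rG)\,\dif r
\end{equation}
for almost every $s$. One null set serves all $G$, because the test functions
supported in a given ball are separable in the $\cC^2$ norm. At each time $s$
in this null set, redefine $\rho'_s$ as a vague limit point of $\rho'_r$ as
$r\to s$ outside the set; the masses are at most $2$. Now \eqref{ae} holds for
all $s$.

Apply \eqref{ae} to $G(\cdot/R)$, where $G=1$ near the origin. By linear
growth, $\cL_r[G(\cdot/R)]\to0$ boundedly and pointwise as $R\to\infty$, so
$\rho'_s(1)=1$. Thus $\rho'$ is a solution starting from $\zeta$. By \Uz\ it
equals $\rho$, and so $g=0$ almost everywhere.

Approximating $-\cA F$ by elements of this space and adding $F$ to the
corresponding functions $w$, we find $w^k\in\cD_t$ with $w^k_t=F$ and
$\|\cA w^k\|_1\to0$.

\emph{Step 2: truncation does not increase the error.}
Choose a smooth, odd, nondecreasing $\chi:\mR\to[-2,2]$, concave on
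$[0,\infty)$, with $\chi(z)=z$ on $[-1,1]$. Then $\phi(z):=|z-\chi(z)|$ is
smooth, vanishes on $[-1,1]$, and satisfies $\phi''=|\chi''|$ and
$\chi'+|\phi'|=1$. For $w=w^k$, the chain rule
$\cA\psi(w)=\psi'(w)\cA w+\frac12\psi''(w)|\sigma_1^\top\nabla w|^2$ gives
\begin{align*}
|\cA\chi(w)|&\le\chi'(w)|\cA w|+\tfrac12\phi''(w)|\sigma_1^\top\nabla w|^2\\
&=\chi'(w)|\cA w|-\phi'(w)\cA w+\cA\phi(w)\ \le\ |\cA w|+\cA\phi(w).
\end{align*}
By \eqref{fpt}, the integral of $\cA\phi(w)$ is
$\rho_t(\phi(F))-\rho_0(\phi(w_0))$, which is at most $0$ since $\phi(F)=0$.
Hence $\|\cA\chi(w^k)\|_1\le\|\cA w^k\|_1$, and we take $v^k:=\chi(w^k)$.
\end{proof}

\section{Pathwise uniqueness and uniqueness in joint law of the Zakai equation}
\label{seczakai}

We first recall the notions of solution and uniqueness used in \cite{q}.

\begin{definition}\label{defz}
A \emph{weak solution of the Zakai equation} consists of a filtered probability
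space $(\Omega,\sF,\{\sF_t\},\mP)$, a standard noise $(W,N)$, and an adapted
c\`adl\`ag $\cM(\mR^n)$-valued process $\mu$ with $\mu_0\in\cP(\mR^n)$, such
that
\begin{equation}\label{zakai}
\mu_t(F)=\mu_0(F)+\int_0^t\mu_s(\cL_sF)\,\dif s+M_t(F),
\qquad F\in\cC_c^\infty(\mR^n)\cup\{1\}.
\end{equation}
Here, for bounded Borel $v=v(s,x)$,
$$
M_t(v):=\int_0^t\mu_{s-}(v_sh_s)\cdot\dif W_s
+\int_0^t\!\!\int_{\mU_0}\mu_{s-}\big(v_s(\lambda(s,\cdot,u)-1)\big)
\tilde N(\dif s,\dif u).
$$
The \emph{mean initial law} of the solution is $\mE\mu_0$.
\end{definition}

\begin{definition}
\emph{Pathwise uniqueness} holds if two weak solutions with the same filtered
space, the same noise and almost surely equal initial values are
indistinguishable. \emph{Uniqueness in joint law} holds if the law of $\mu_0$
determines the finite-dimensional distributions of $(\mu,W,N)$.
\end{definition}

\begin{theorem}\label{main}
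Let Assumptions 1--2 and \Uz\ hold. Among weak solutions with mean initial law
$\zeta$, the Zakai equation has
\begin{enumerate}
\item[(i)] pathwise uniqueness;
\item[(ii)] uniqueness in joint law.
\end{enumerate}
\end{theorem}

Fix a weak solution. Let $S$ be the family of random variables $\mu_0(F)$,
$W_t$, $N((0,t]\times A)$, where $F\in\cB(\mR^n)$, $t\le T$ and
$\nu(A)<\infty$. We view $S$ as one random element of a product space. Put
$$
\sG:=\sigma(S),\qquad V(\xi):=\mE\big|\xi-\mE[\xi\,|\,\sG]\big|^2,
\quad\xi\in L^1(\mP).
$$
We have $V(\xi)\le\mE\xi^2$, and adding an integrable $\sG$-measurable variable
to $\xi$ leaves $V(\xi)$ unchanged. By Fatou's lemma, $V$ is lower
semicontinuous on $L^1(\mP)$. It also obeys the It\^o isometry.

\begin{lemma}\label{iso}
For predictable $H\in L^2(\dif s\,\dif\mP)$ and
$J\in L^2(\dif s\,\dif\nu\,\dif\mP)$,
$$
V\Big(\int_0^tH\cdot\dif W+\int_0^t\!\!\int_{\mU_0}J\,\dif\tilde N\Big)
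=\int_0^t\Big(\sum_{i=1}^mV(H^i_s)+\int_{\mU_0}V(J_s(u))\,\nu(\dif u)\Big)\dif s.
$$
\end{lemma}

\begin{proof}
Both sides are continuous in $(H,J)$ for the $L^2$ norm, so we may take
elementary integrands. The stochastic integral is then a finite sum of terms
$\xi\Delta$, where $\xi$ is bounded and $\sF_a$-measurable and $\Delta$ is an
increment of the noise after time $a$. Since $\Delta$ is $\sG$-measurable,
subtracting the conditional expectation replaces each $\xi$ by
$\xi-\mE[\xi|\sG]$.

Let $\sG_a\subset\sF_a$ be generated by $\mu_0$ and the noise up to time $a$.
Then $\sG$ is generated by $\sG_a$ and the later increments, which are
independent of $\sF_a$. Hence $\mE[\xi|\sG]=\mE[\xi|\sG_a]$. The new integrands
are therefore predictable, and the usual isometry gives the claim.
\end{proof}

\begin{proposition}\label{strong}
Let Assumptions 1--2 and \Uz\ hold with $\zeta=\mE\mu_0$. For all $t\le T$ and
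$F\in\cB(\mR^n)$, the variable $\mu_t(F)$ is almost surely equal to a
measurable function of $S$.
\end{proposition}

\begin{proof}
By \eqref{zakai} with $F=1$ and \eqref{gron}, $\mE\mu_t(1)=1$ and
$\mE\mu_t(1)^2\le e^{KT}$. So $M(v)$ is a martingale, with
$\mE M_t(v)^2\le KTe^{KT}\|v\|^2$. Taking expectations in \eqref{zakai} shows
that $\rho_t:=\mE\mu_t$ solves the Fokker--Planck equation from $\zeta$. The
argument for \eqref{fpt} also gives
\begin{equation}\label{zt}
\mu_t(v_t)=\mu_0(v_0)+\int_0^t\mu_s(\cA v_s)\,\dif s+M_t(v),\qquad v\in\cD_t.
\end{equation}

We show by induction on $j\ge0$ that
\begin{equation}\label{ind}
V(\mu_t(F))\le e^{KT}\frac{(4Kt)^j}{j!}\,\|F\|^2,
\qquad t\le T,\quad F\in\cB(\mR^n).
\end{equation}
The case $j=0$ is the bound on the mass. Assume \eqref{ind} for some $j$. As
$V(\mu_0(F))=0$, we may suppose $t>0$. Let $F\in\cC_c^\infty(\mR^n)$ with
$\|F\|\le1$, and insert the functions $v^k$ of Lemma \ref{test} in \eqref{zt}.
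The left side is $\mu_t(F)$. On the right, the first term is $\sG$-measurable,
and the second has $L^1(\mP)$ norm at most
$\int_0^t\rho_s(|\cA v^k_s|)\dif s\to0$. Therefore
$$
V(\mu_t(F))\le\liminf_{k\to\infty}V(M_t(v^k))
\le4K\int_0^te^{KT}\frac{(4Ks)^j}{j!}\,\dif s
=e^{KT}\frac{(4Kt)^{j+1}}{(j+1)!}.
$$
The second inequality uses Lemma \ref{iso}, the induction hypothesis, the bound
$\|v^k\|\le2$, and the fact that $\mu_{s-}=\mu_s$ almost surely for almost
every $s$.

Any Borel $F$ with $\|F\|\le1$ is a limit in $L^1(\rho_t)$ of functions
$F_k\in\cC_c^\infty(\mR^n)$ with $\|F_k\|\le1$. Then $\mu_t(F_k)\to\mu_t(F)$ in
$L^1(\mP)$, and lower semicontinuity extends the bound to $F$. By homogeneity,
\eqref{ind} holds for $j+1$. Letting $j\to\infty$ gives $V(\mu_t(F))=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take two weak solutions $(\mu^i,W^i,N^i)$ on $(\Omega^i,\mP^i)$, $i=1,2$, with
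mean initial law $\zeta$, and choose between them by a fair coin at time $0$.
That is, give the disjoint union $\Omega^1\sqcup\Omega^2$ the measure
$\frac12(\mP^1+\mP^2)$, and use the $i$th filtration and processes on
$\Omega^i$. This mixture is again a weak solution with mean initial law
$\zeta$. Applied to it, Proposition \ref{strong} gives measurable maps
$\Phi_{t,F}$, \emph{the same for $i=1$ and $i=2$}, such that
$$
\mu^i_t(F)=\Phi_{t,F}(S^i)\qquad\mP^i\text{-almost surely}.
$$

(i) Here $S^1=S^2$ almost surely, so $\mu^1_t(F)=\mu^2_t(F)$ almost surely. Use
a countable measure-determining set of functions $F$, a countable dense set of
times containing $T$, and right continuity.

(ii) A standard noise has a fixed law and is independent of the initial value.
So if $\mu^1_0$ and $\mu^2_0$ have the same law, then so do $S^1$ and $S^2$,
and the displayed formula gives the claim.
\end{proof}

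\begin{remark}
For (i) alone, neither Lemma \ref{iso} nor the mixture is needed. The two
solutions have the same mean by \Uz, and the induction \eqref{ind} applies
directly to $\frac14\mE|\mu^1_t(F)-\mu^2_t(F)|^2$.
\end{remark}

\section{Uniqueness in joint law for the Kushner--Stratonovich equation}
\label{secks}

For an adapted c\`adl\`ag $\cP(\mR^n)$-valued process $\pi$ and a test function
$F$, set
\begin{align*}
\beta_s&:=\pi_{s-}(h_s),&
a_s&:=\pi_{s-}(Fh_s)-\pi_{s-}(F)\beta_s,\\
p_s(u)&:=\pi_{s-}(\lambda(s,\cdot,u)),&
c_s(u)&:=\frac{\pi_{s-}(F\lambda(s,\cdot,u))}{p_s(u)}-\pi_{s-}(F).
\end{align*}
We have $0<p<1$ on $\mU$. On $\mU_0$ we also have $p\ge L$ and
$|c|\le\|F\|(1-L)/l$, so the integrals below are well defined.

\begin{definition}\label{defks}
A \emph{weak solution of the Kushner--Stratonovich equation} consists of a
filtered probability space $(\Omega,\sF,\{\sF_t\},\mP)$, a process $\pi$ as
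above, an $m$-dimensional $\{\sF_t\}$-Brownian motion $I$, and an adapted point
process $N$ on $\mU$ with compensator $p_s(u)\dif s\,\nu(\dif u)$, such that
\begin{equation}\label{ks}
\pi_t(F)=\pi_0(F)+\int_0^t\pi_s(\cL_sF)\,\dif s+\int_0^ta\cdot\dif I
+\int_0^t\!\!\int_{\mU_0}c\,\dif N^p
\end{equation}
for all $F\in\cC_c^\infty(\mR^n)$, where $N^p:=N-p_s(u)\dif s\,\nu(\dif u)$.
\emph{Uniqueness in joint law} holds if the law of $\pi_0$ determines the
finite-dimensional distributions of $(\pi,I,N)$.
\end{definition}

\begin{theorem}\label{mainks}
Let Assumptions 1--2 and \Uz\ hold. Among weak solutions with $\mE\pi_0=\zeta$,
the Kushner--Stratonovich equation has uniqueness in joint law.
\end{theorem}

\begin{proof}
Take two such solutions whose initial values have the same law, and mix them by
a fair coin as before. We obtain a weak solution $(\pi,I,N)$ for which the
event $\Omega^1\in\sF_0$ is independent of $\pi_0$. It suffices to show that
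$\Omega^1$ is independent of $(\pi,I,N)$.

\emph{Step 1: change of measure.} Define the strictly positive processes
$$
D^0:=\cE\Big(-\int\beta\cdot\dif I+\int\!\!\int_{\mU_0}(p^{-1}-1)\,\dif N^p\Big),
\qquad
D^1:=\cE\Big(\int\!\!\int_{\mU_1}(p^{-1}-1)\,\dif N^p\Big).
$$
Since $|\beta|^2+\int_{\mU_0}(1-p)^2p^{-1}\dif\nu\le K$, the process $D^0$ is a
martingale by \eqref{gron}. Under $\mP':=D^0_T\mP$ the compensator of $N$ on
$\mU_1$ is unchanged. So $D^1$ is a positive $\mP'$-local martingale, and
$\mE'D^1_s\le1$. It is a martingale because
$$
\mE'\int_0^T\!\!\int_{\mU_1}D^1_{s-}(p^{-1}-1)\,p\,\dif\nu\,\dif s
\le T\nu(\mU_1)<\infty.
$$
The measure $\mQ:=D^1_T\mP'$ is equivalent to $\mP$ and agrees with it on
$\sF_0$. Put $W:=I+\int\beta\,\dif s$. By Girsanov's theorem, $(W,N)$ is a
standard noise under $\mQ$. By It\^o's formula, $Z:=1/D^0$ and $R:=1/D^1$
satisfy
\begin{align}
Z&=\cE\Big(\int\beta\cdot\dif W+\int\!\!\int_{\mU_0}(p-1)\,\dif\tilde N\Big),
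\label{Z}\\
R_t&=\exp\Big(\int_0^t\!\!\int_{\mU_1}\log p\,\dif N
+\int_0^t\!\!\int_{\mU_1}(1-p)\,\dif\nu\,\dif s\Big).\label{R}
\end{align}

\emph{Step 2: $\mu:=Z\pi$ solves the Zakai equation under $\mQ$.}
Equation \eqref{ks} holds trivially for $F=1$ as well. With
$q:=a\cdot\beta+\int_{\mU_0}c(p-1)\,\dif\nu$, it gives
\begin{align*}
\dif\pi(F)&=\big(\pi(\cL F)-q\big)\dif s+a\cdot\dif W
+\int_{\mU_0}c\,\dif\tilde N,\\
\dif[Z,\pi(F)]&=Z_-\Big(q\,\dif s+\int_{\mU_0}c(p-1)\,\dif\tilde N\Big).
\end{align*}
By the product rule,
$$
\dif\mu(F)=Z_-\Big(\pi(\cL F)\,\dif s+\big(a+\pi_-(F)\beta\big)\cdot\dif W
+\int_{\mU_0}\big(cp+\pi_-(F)(p-1)\big)\dif\tilde N\Big).
$$
The last two integrands are $\pi_-(Fh)$ and $\pi_-(F(\lambda-1))$, so this is
\eqref{zakai}.

\emph{Step 3: conclusion.} Let $\sG$ be generated by $\pi_0,W,N$ and the null
sets. By Proposition \ref{strong}, $\mu$ is $\sG$-measurable. Hence so are
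$\pi=\mu/\mu(1)$, $I=W-\int\beta\,\dif s$ and $\dif\mP/\dif\mQ=\mu_T(1)R_T$.
Under $\mQ$, the event $\Omega^1$ is independent of $\pi_0$, and the noise is
independent of $\sF_0$. Thus $\Omega^1$ is independent of $\sG$ under $\mQ$. A
$\sG$-measurable density preserves this independence, so it also holds under
$\mP$.
\end{proof}

\section{The hypothesis on the signal}\label{secsharp}

We begin with the counterexample to the statements of \cite{q}.

\begin{example}\label{peano}
Let $n=m=1$, let $\mU=\mU_0$ be a single point of $\nu$-mass one, and take
$$
b_1(t,x)=2|x|^{1/2},\quad\sigma_1=b_2=f_2=0,\quad\sigma_2=1,\quad
\lambda=\tfrac12,\quad l=L=\tfrac14.
$$
All the assumptions of \cite{q} hold. Both $x(t)=0$ and $x(t)=t^2$ solve
$\dot x=b_1(t,x)$ with $x(0)=0$. For a Poisson process $N$ of rate one,
$Z_t:=2^{-N_t}e^{t/2}$ satisfies $\dif Z=-\frac12Z_-\dif\tilde N$. So both
processes $\mu_t=Z_t\delta_{x(t)}$ solve \eqref{zakai} from $\delta_0$ with the
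same noise, and their laws differ. Likewise, both curves $\pi_t=\delta_{x(t)}$
solve \eqref{ks}, with $a=c=0$ and $N$ of rate $\frac12$.
\end{example}

For the general statement we quote two results about the signal. Neither was
used above. Both hold under Assumption 1.

\begin{enumerate}
\item[(a)] \emph{Weak existence} (Skorokhod; see \cite{hs}). If $b_1,\sigma_1$
are continuous in $x$, then \eqref{signal} has a weak solution for every
initial time and initial law.
\item[(b)] \emph{Superposition} (Ambrosio, Figalli and Trevisan; in this form
\cite[Theorem 1.1]{brs}). For every solution $\rho$ of \eqref{fp} on $[0,t]$,
there is a law $P_\rho$ on $C([0,t],\mR^n)$ under which the coordinate $X_s$
has law $\rho_s$ for all $s$, and
$M^F_s:=F(X_s)-F(X_0)-\int_0^s\cL_rF(X_r)\dif r$ is a martingale for all
$F\in\cC_c^\infty(\mR^n)$.
\end{enumerate}

\begin{theorem}\label{nec}
Let Assumptions 1--2 hold, and let $b_1,\sigma_1$ be continuous in $x$. If \Uz\
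fails, then each of the three uniqueness properties in Theorems \ref{main} and
\ref{mainks} fails for the deterministic initial value $\zeta$.
\end{theorem}

\begin{proof}
Take two different solutions of \eqref{fp} on some $[0,t]$ starting from
$\zeta$. By (a) and It\^o's formula, they extend to $[0,T]$. Fix a space
$(\Omega,\mQ)$ with a standard noise $(W,N)$. For either extension $\rho$, we
construct a Zakai solution driven by $(W,N)$ and a Kushner--Stratonovich
solution, both starting from $\zeta$ and having mean $\rho$. This will prove
the theorem.

We use the Kallianpur--Striebel construction. Under $P_\rho\otimes\mQ$, set
\begin{align*}
\Lambda&:=\cE\Big(\int h(s,X_s)\cdot\dif W
+\int\!\!\int_{\mU_0}(\lambda(s,X_s,u)-1)\,\dif\tilde N\Big),\\
\mu_t(F)&:=\int F(X_t)\Lambda_t\,\dif P_\rho.
\end{align*}
By \eqref{gron} and Doob's inequality, $\sup_t\Lambda_t$ is square integrable.
So $\mu$ is c\`adl\`ag by dominated convergence. Since $M^F$ is continuous and
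independent of $W$,
$$
\dif\big(F(X)\Lambda\big)=\Lambda\,\cL F(X)\,\dif s+F(X)\,\dif\Lambda
+\Lambda_-\,\dif M^F.
$$
Integration against $P_\rho$ removes the last term and commutes with the
integrals in $W$ and $\tilde N$. Both facts are clear for elementary
integrands, and extend by the It\^o isometry. Thus $\mu$ solves \eqref{zakai}.
Its mean is $\rho$, because $\mE[\Lambda_t|X]=1$.

The process $Z:=\mu(1)$ and its left limits are strictly positive. Put
$\pi:=\mu/Z$. Then $Z$ satisfies \eqref{Z}; define $R$ by \eqref{R}. Given $W$
and the restriction of $N$ to $\mU_0$, the process $\mu$ is fixed and $N$ is
Poisson on $\mU_1$, so $R_T$ has conditional mean one. Hence $\mP:=Z_TR_T\mQ$
is a probability measure, and
$$
\mE_{\mP}\,\pi_t(F)=\mE_{\mQ}[Z_T\pi_t(F)]=\mE_{\mQ}\,\mu_t(F)=\rho_t(F).
$$
By Girsanov's theorem, under $\mP$ the process $I:=W-\int\beta\,\dif s$ is a
Brownian motion and $N$ has compensator $p_s(u)\dif s\,\nu(\dif u)$. Finally,
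It\^o's formula for $\mu(F)/Z$, which reverses Step 2 in the proof of
Theorem \ref{mainks}, gives \eqref{ks}.
\end{proof}

Under the assumptions of \cite{q}, each of the three uniqueness assertions made
there is therefore equivalent to the validity of \Uz\ for all $\zeta$. We close
with the usual sufficient conditions.

\begin{corollary}
Let Assumptions 1--2 hold. Suppose that \eqref{signal} has uniqueness in law on
each interval $[0,t]$, $t\le T$, for every initial law. Then, for all initial
values, the Zakai equation has pathwise uniqueness and both filtering equations
have uniqueness in joint law. This applies in particular if
\begin{enumerate}
\item[(i)] $b_1,\sigma_1$ are locally Lipschitz in $x$, uniformly in $t$; or
\item[(ii)] $\sigma_1\sigma_1^\top$ is continuous in $(t,x)$ and positive
definite at every point.
\end{enumerate}
\end{corollary}

\begin{proof}
A solution of the martingale problem in (b) is the law of a weak solution of
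\eqref{signal}. So uniqueness in law gives \Uz\ for every $\zeta$, and
Theorems \ref{main} and \ref{mainks} apply. Uniqueness in law holds in case (i)
by It\^o's theory \cite[Chapter IV]{iw}, and in case (ii) by the
Stroock--Varadhan theorem \cite[Chapters 7 and 10]{sv}.
\end{proof}

\end{document}
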